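\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm,cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}

\title{The Exact Price of Persistent Retransmission for State Estimation of General Markov Sources over Memoryless Erasure Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study remote estimation of an arbitrary finite Markov source over a memoryless erasure link without delay. The discounted cost adds a price per transmission attempt to the age of incorrect information (AoII), or to any monotone age penalty of polynomial growth. A persistent policy waits after each update and then sends fresh samples until one gets through. We determine exactly how much this restriction can cost, provided that the monitor selects its estimates from a library closed under time shifts, so that it is able to ignore an update. In a pull-based system, a table with one waiting time and one estimate sequence per source state is within a factor $4/3$ of the optimal policy. Moreover, a random choice between two such tables incurs at most twice the penalty of any given policy, with no larger expected usage of the link. In a push-based system, the best persistent policy is within a factor $e/(e-1)$ of the optimum. All three constants are best possible, already for the unweighted AoII. They follow from an exact description of the achievable pairs of penalty and usage factors, for every success probability and, in the pull case, for every retry limit. The condition on the estimator cannot be dropped: if maximum a posteriori (MAP) estimation is imposed, the loss of the best persistent pull policy is unbounded for every success probability in $(0,1)$.
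\end{abstract}

\section{Introduction}\label{sec:introduction}
A monitor that tracks a random process over a lossy link faces two decisions. It must decide when a new sample is worth its price, and it must decide what to do when a transmission fails. The first decision depends on the source and on the purpose of the estimate. A widely used criterion is the age of incorrect information (AoII) \cite{maatouk}. For a source $X_t$ and an estimate $\hat X_t$, it is
\begin{equation}
\Delta_t=t-\max\{\tau\le t:X_\tau=\hat X_\tau\}.
\label{eq:aoii}
\end{equation}
The simplest answer to the second question is to keep trying, until a packet arrives or a retry limit is reached. This can be left to a link layer that knows nothing about the source.

Such a separation is not free. For a general Markov source, the value of an update can rise and fall with time, and an optimal policy may abandon a failed transmission and resume later. We ask how much the separation can lose, uniformly over all sources, prices, and discount factors, and we give the exact answer.

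\subsection{Retransmission Rules and Related Work}
In a pull-based architecture, the monitor schedules transmissions without seeing the source. For symmetric sources, Kriouile and Assaad \cite{kriouile} proved that a threshold policy is optimal. Cosandal, Ulukus, and Akar treated general sources under MAP estimation \cite{belief,cosandal}. They solved the error-free, zero-delay case as a semi-Markov decision process and left channel errors open.

Our starting point is the work of Zanni, Assaad, and Soleymani \cite{zanni}, who included erasures. They reduced the belief state to the last delivered value and its age, and showed that one waiting time per source state is optimal on a reliable link. For unreliable links they proposed the \emph{persistent policy}, which waits according to such a table and then pulls in every slot until it succeeds. They bounded its suboptimality by a certificate that has to be evaluated for each instance, and they observed losses below $0.1\%$ on three sources. Whether any guarantee holds for all sources remained open.

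In a push-based architecture, the sensor sees the source and decides when to transmit. Threshold policies have been analyzed for packet-drop links \cite{maatouk,chakravorty} and for general sources with preemption \cite{dual}. These policies may stop transmitting when the source moves. For the linear age of information with rateless coding, a policy that always completes its current packet is a $2$-approximation \cite{rateless}. We know of no source-independent guarantee for persistent retransmission with general Markov sources, in either architecture.

Two ideas from outside this literature are related to our proofs. Scully and Doval \cite{scully} obtained a factor $4/3$ for committing policies in Pandora's box problems by comparing a commitment with an inflated optimal cost. Our pull argument also compares with an inflated optimal cost, but it must handle repeated cycles in which the optimal policy stops and restarts arbitrarily often. Our push argument uses a random commitment time, as in the $e/(e-1)$-competitive rule for ski rental of Karlin et al.\ \cite{karlin}. The decomposition into cycles between updates is taken from \cite{zanni,cosandal}.

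\subsection{Main Contributions and Organization}
Let $s\in(0,1)$ be the success probability and $\eta=1-s$. We ask for which $\alpha,\beta\ge1$ every policy can be replaced by a restricted one with at most $\alpha$ times its discounted penalty and at most $\beta$ times its discounted number of attempts. The first two results assume that the monitor is able to ignore an update, in the sense of Section \ref{sec:model}.
\begin{itemize}
\item For pull policies with retry limit $\ell\le\infty$, this is possible for all sources and penalties if and only if
\[
\alpha\eta^k+\beta\,\frac{(1-\eta^k)^2}{1-\eta^\ell}\ge1\qquad\text{for all }0\le k<\ell .
\]
Hence the total cost grows by a factor of at most $4/(3+\eta^\ell)$, which is $4/3$ for persistent policies. It also follows that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ request times per source state suffice for a factor $1+\varepsilon$.
\item For persistent push policies, the exact condition is
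\[
\alpha\eta^k+\beta\,(1-\eta^k-ks\eta^k)\ge1\qquad\text{for all }k\ge0 .
\]
The worst-case factor on the total cost is $e/(e-1)$.
\item In the exact formulation of \cite{zanni}, where MAP estimation is imposed, no finite factor holds for any $s\in(0,1)$. Allowing the monitor to use any tail of a MAP sequence restores the factor $4/3$ against the optimal value of \cite{zanni}.
\end{itemize}
Sections \ref{sec:model} and \ref{sec:problem} give the model and the comparison problem. Sections \ref{sec:pull} and \ref{sec:push} treat the two architectures, Section \ref{sec:map} treats MAP estimation, and Section \ref{sec:multi} treats multiple sources. Section \ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Networked System Model}\label{sec:model}
This section describes the source, the link, the penalties, and the policies. The timing within a slot is that of \cite{zanni}.

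\subsection{Source and Channel Models}
The source $\{X_t\}_{t\ge0}$ is a Markov chain on $\mathcal X=\{1,\dots,N\}$ with an arbitrary transition matrix $\bm P$. In slot $t\ge1$, the action $a_t\in\{0,1\}$ indicates an attempt to transmit the current state $X_t$. The link is good with probability $s\in(0,1)$, independently across slots and independently of the source. An attempt in a good slot is an \emph{update}: the monitor sets $\hat X_t=X_t$, and both ends learn that the update occurred. Slot $0$ counts as a free update that delivers $X_0=i_0$. A \emph{cycle} consists of the slots after one update, up to and including the next.

\subsection{Age Penalties and Estimator Libraries}
Let $\Theta_t$ be the number of slots since the latest update. The penalty in slot $t$ is
\[
d_t=d(X_t,\hat X_t,\Delta_t,\Theta_t)\ge0 .
\]
We assume that $d$ vanishes when $\Theta_t=0$, and that it is nondecreasing and polynomially bounded in its last two arguments. Examples are the AoII $\Delta_t$, the weighted AoII $w(X_t)\Delta_t$ with $w\ge0$, the error indicator, and powers of the age of information $\Theta_t$.

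After an update, the monitor selects a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ and outputs $\sigma_n$ in the $n$-th slot of the cycle unless an update occurs. The sequence comes from a \emph{library}. This is a nonempty set $\Sigma\subseteq\mathcal X^{\mathbb N}$, closed in the product topology, such that
\begin{equation}
(\sigma_1,\sigma_2,\dots)\in\Sigma\quad\Longrightarrow\quad(\sigma_2,\sigma_3,\dots)\in\Sigma .
\label{eq:shift}
\end{equation}
Condition \eqref{eq:shift} says that the monitor is able to ignore an update and continue its previous sequence. The library $\mathcal X^{\mathbb N}$ gives unrestricted joint design of estimator and scheduler. The $N$ constant sequences form another library, and Section \ref{sec:map} builds one from the MAP rule.

\subsection{Plans and Policies}
A \emph{plan} $p=(\sigma,A)$ consists of $\sigma\in\Sigma$ and decisions $A_n\in\{0,1\}$, $n\ge1$, where $A_n$ is the action in the $n$-th slot of the cycle. In a \emph{pull} plan each $A_n$ is a constant, since the monitor learns nothing about the source within a cycle. In a \emph{push} plan, $A_n$ may depend on the source states in the first $n$ slots of the cycle. Because $\sigma$ and $A$ are chosen together, a push monitor can exploit the information carried by silence.

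A \emph{policy} selects a plan at each update, as a function of the past and of a random seed independent of the source and the link. A policy is \emph{stationary} if the plan is a deterministic function of the delivered state.

A plan is \emph{persistent} if $A_n$ is nondecreasing in $n$. A pull plan has \emph{retry limit} $\ell$ if $\{n:A_n=1\}$ is a union of disjoint intervals of exactly $\ell$ slots, called \emph{requests}. Thus a request, once issued, runs until it succeeds or has failed $\ell$ times. The case $\ell=1$ is unrestricted. The case $\ell=\infty$ is the persistent one, and we set $\eta^\infty=0$. A policy has one of these properties if all its plans do. A stationary persistent pull policy is a \emph{table} that assigns to each state $i$ an estimate sequence and a waiting time $m_i\in\{1,2,\dots,\infty\}$.

\section{Price of Persistence Problem}\label{sec:problem}
We now define the worst-case comparison and reduce it to a single cycle.

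\subsection{Main Comparison Problem}
For a discount factor $\gamma\in(0,1)$ and a policy $\phi$, define the penalty and the usage
\[
J^\phi=\E^\phi\Big[\sum_{t\ge1}\gamma^td_t\Big],\qquad
S^\phi=\E^\phi\Big[\sum_{t\ge1}\gamma^ta_t\Big].
\]
An \emph{instance} is a tuple $(\bm P,i_0,d,\Sigma,\gamma)$. Fix $s$, an architecture, and a restricted class $\mathcal C$ of its policies. The class \emph{achieves} $(\alpha,\beta)\in[1,\infty)^2$ if, for every instance and every policy $\phi$ of that architecture, some $\phi'\in\mathcal C$ satisfies
\begin{equation}
J^{\phi'}\le\alpha J^\phi,\qquad S^{\phi'}\le\beta S^\phi .
\label{eq:achieve}
\end{equation}
The \emph{price} of the class is the least $\rho$ such that
\[
\inf_{\phi'\in\mathcal C}\big(J^{\phi'}+\lambda S^{\phi'}\big)\le\rho\,\inf_\phi\big(J^\phi+\lambda S^\phi\big)
\]
for every instance and every $\lambda\ge0$. We write $\rho_{\rm pull}(s,\ell)$ for pull policies with retry limit $\ell$, and $\rho_{\rm push}(s)$ for persistent push policies. From now on, $\mathcal C$ is one of these classes.

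\subsection{Reduction to One Cycle}
For a plan $p$ and $U\in\mathbb R^N$, let
\begin{equation}
\mathcal T_i^\lambda(p,U)=\E\Big[\sum_{n=1}^{\tau}\gamma^n(d_n+\lambda A_n)+\gamma^\tau U_{X_\tau}\,\Big|\,X_0=i\Big],
\label{eq:operator}
\end{equation}
where $\tau$ is the first update after slot $0$ and the last term is zero if $\tau=\infty$. Let $W_i=\inf_\phi(J^\phi+\lambda S^\phi)$ for $i_0=i$.

\begin{lemma}\label{lem:cycle}
In either architecture, the following hold.
\begin{enumerate}
\item[(a)] $W_i=\min_p\mathcal T_i^\lambda(p,W)$, and the minimum is attained.
\item[(b)] Let $\mu\ge0$ and $U\ge0$. If $\mathcal T_i^\mu(p_i,U)\le U_i$ for all $i$, then the stationary policy with plans $(p_i)$ has $J+\mu S\le U_{i_0}$.
\item[(c)] Suppose that, for every $\mu\ge0$, some stationary $\phi'\in\mathcal C$ satisfies
\begin{equation}
J^{\phi'}+\mu S^{\phi'}\le\inf_\phi\big(\alpha J^\phi+\beta\mu S^\phi\big).
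\label{eq:lagrange}
\end{equation}
Then, for every $\phi$, an initial random choice between two stationary policies in $\mathcal C$ satisfies \eqref{eq:achieve}.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

Fix $X_0=i$ and a plan $(\sigma,A)$ that attains the minimum in (a). Call slot $n$ \emph{active} if $A_n=1$ and \emph{idle} otherwise. Let $\E_n$ denote the expectation given $X_1,\dots,X_n$ in the push case, and the plain expectation in the pull case. Let $\Delta_n^\sigma$ be the AoII under $\sigma$ when no update occurs, and define
\begin{equation}
c_n=\gamma^n\E_n\big[d(X_n,\sigma_n,\Delta^\sigma_n,n)\big],\qquad
b_n=\gamma^n\E_n[W_{X_n}],\qquad
\Lambda_n=\gamma^n\lambda/s .
\label{eq:cbl}
\end{equation}
Thus $c_n$ is the penalty of slot $n$ without an update, $b_n$ is the continuation value after an update, and an attempt costs $s\Lambda_n$. Let $v_n$ be the $\E_n$-expectation of the terms of \eqref{eq:operator} from slot $n$ onward, with $U=W$, given $\tau\ge n$. Then $\E[v_1]=W_i$ and
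\begin{equation}
v_n=sA_n(\Lambda_n+b_n)+(1-sA_n)\big(c_n+\E_n[v_{n+1}]\big).
\label{eq:v}
\end{equation}

\begin{lemma}\label{lem:monotone}
For all $n\ge1$, we have $v_n\ge b_n$ and $\E_n[b_{n+1}]\le b_n$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

This is the only place where \eqref{eq:shift} is used. The sequence $c_n$ and the set of active slots may oscillate arbitrarily.

\section{Persistent Policies for Pull-Based Estimation}\label{sec:pull}
A simple example suggests the answer. Suppose that a unit penalty is incurred unless an update arrives in a window of $k$ slots, and let $q=\eta^k$. Ignoring discounting, a policy that tries only inside the window pays $q+(1-q)\lambda/s$. A persistent policy pays $1$ if it never tries and at least $q+\lambda/s$ if it does. For $\lambda/s=1-q$, the ratio is $1/(1-q+q^2)$, which equals $4/3$ at $q=1/2$. Our main theorem states that no source, penalty, or library is worse than a single window.

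\begin{theorem}\label{thm:pull}
Let $s\in(0,1)$, $\ell\in\{1,2,\dots,\infty\}$, and $\alpha,\beta\ge1$. Pull policies with retry limit $\ell$ achieve $(\alpha,\beta)$ if and only if
\begin{equation}
\alpha\eta^k+\beta\,\frac{(1-\eta^k)^2}{1-\eta^\ell}\ge1\qquad\text{for all integers }0\le k<\ell .
\label{eq:pullregion}
\end{equation}
In that case, a stationary policy satisfies \eqref{eq:lagrange}, and a random choice between two stationary policies satisfies \eqref{eq:achieve}. Moreover,
\begin{equation}
\rho_{\rm pull}(s,\ell)=\max_{0\le k<\ell}\Big(\eta^k+\frac{(1-\eta^k)^2}{1-\eta^\ell}\Big)^{-1}\le\frac{4}{3+\eta^\ell}.
\label{eq:pullprice}
\end{equation}
The lower bounds hold already for the weighted AoII with the unrestricted library. Those for $k=1$ hold for the unweighted AoII and a source with four states.
\end{theorem}
\begin{proof}
See Appendix \ref{app:pull} for achievability and Appendix \ref{app:converse} for the converse.
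\end{proof}

For $\ell=\infty$, some table is therefore within $4/3$ of the optimum. This constant is exact for the unweighted AoII at $s=1/2$. For $\ell=\infty$ and $\beta=1$, condition \eqref{eq:pullregion} reads $\alpha\ge2-\eta^k$ for all $k$. Hence, under a constraint on the usage, persistence multiplies the optimal penalty by at most $2$. This constant is exact for the weighted AoII at every $s$, and for the unweighted AoII as $s\to1$.

The best table can be found without solving the unrestricted problem. With $g_i^\sigma(n)=\E[d(X_n,\sigma_n,\Delta_n^\sigma,n)\mid X_0=i]$, its value is the fixed point of the contraction
\[
U_i=\min_{\sigma\in\Sigma,\ 1\le m\le\infty}\Big\{\sum_{n<m}\gamma^ng_i^\sigma(n)+\sum_{n\ge m}\gamma^n\eta^{n-m}\big(\lambda+\eta g_i^\sigma(n)+s(\bm P^nU)_i\big)\Big\}.
\]
We do not claim that the minimization over $\sigma$ is efficient for a large library.

The bound for finite $\ell$ shows that a few more entries per state remove almost all of the loss.

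\begin{corollary}\label{cor:short}
For every instance, $\lambda\ge0$, and $\varepsilon\in(0,1)$, some stationary pull policy is within a factor $1/(1-\varepsilon)$ of $\inf_\phi(J^\phi+\lambda S^\phi)$ and has the following form. Each plan issues at most $M=\lceil\varepsilon^{-1}\ln(3/\varepsilon)\rceil$ requests. All requests have a common retry limit, except that the $M$-th has none.
\end{corollary}
\begin{proof}
See Appendix \ref{app:short}.
\end{proof}

The number $M$ does not depend on $\bm P$, $s$, $\lambda$, or $\gamma$. By comparison, the truncated model of \cite{zanni} stores one action per state and elapsed time, up to a level that grows without bound as $\gamma\to1$.

\section{Persistent Policies for Push-Based Estimation}\label{sec:push}
A pull monitor knows in advance when an update will stop being useful. A sensor may find this out only after it has started to transmit. Persistence can therefore cost more in a push-based system.

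\begin{theorem}\label{thm:push}
Let $s\in(0,1)$ and $\alpha,\beta\ge1$. Persistent push policies achieve $(\alpha,\beta)$ if and only if
\begin{equation}
\alpha\eta^k+\beta\,(1-\eta^k-ks\eta^k)\ge1\qquad\text{for all integers }k\ge0 .
\label{eq:pushregion}
\end{equation}
In that case, a stationary policy satisfies \eqref{eq:lagrange}, and a random choice between two stationary policies satisfies \eqref{eq:achieve}. Moreover,
\begin{equation}
\rho_{\rm push}(s)=\max_{k\ge0}\frac1{1-ks\eta^k}\le\frac e{e-1}.
\label{eq:pushprice}
\end{equation}
The lower bounds hold already for the weighted AoII with the unrestricted library. For the unweighted AoII with that library, the supremum of the ratio over instances, $\lambda$, and $s$ is still $e/(e-1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:push} for achievability and Appendix \ref{app:converse} for the converse.
\end{proof}

For $\beta=1$, condition \eqref{eq:pushregion} reads $\alpha\ge1+ks$ for all $k$. Thus, for the weighted AoII at equal usage, the factor $2$ of the pull case has no finite counterpart. For $\beta>1$, the inequality $\eta^{-k}\ge e^{ks}$ shows that $\alpha=\beta\ln\frac{\beta}{\beta-1}$ suffices for every $s$. Table \ref{tab:prices} evaluates \eqref{eq:pullprice} and \eqref{eq:pushprice}.

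\begin{table}[t]
\centering
\caption{Worst-case cost ratios, rounded to three decimals.}
\label{tab:prices}
\begin{tabular}{c|cccc}
\toprule
$s$ & Pull, $\ell=2$ & Pull, $\ell=4$ & Pull, persistent & Push, persistent\\
\midrule
$0.8$ & $1.154$ & $1.189$ & $1.190$ & $1.190$\\
$0.5$ & $1.200$ & $1.304$ & $1.333$ & $1.333$\\
$0.2$ & $1.098$ & $1.163$ & $1.333$ & $1.487$\\
\bottomrule
\end{tabular}
\end{table}

\section{Estimator That Cannot Ignore an Update}\label{sec:map}
In \cite{zanni}, a monitor that has received state $i$ must output the MAP sequence
\[
\hat x_i(n)\in\arg\max_j(\bm P^n)_{ij},\qquad n\ge1 .
\]
This minimizes the error probability in each slot, but not the duration of errors. An unwanted update can then force the monitor onto a worse sequence, and a persistent request produces such updates. Let $V_{\rm MAP}$ be the optimal value of $J+\lambda S$ over pull policies with MAP estimates and the unweighted AoII. Let $V_{\rm MAP}^{\rm pers}$ be the optimum over the persistent ones.

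\begin{theorem}\label{thm:map}
For every $s\in(0,1)$, the ratio $V_{\rm MAP}^{\rm pers}/V_{\rm MAP}$ is unbounded over finite sources, prices, and discount factors, whatever rule is used to break ties.
\end{theorem}
\begin{proof}
See Appendix \ref{app:map}.
\end{proof}

A small change to the monitor removes the problem. Let $\Sigma_{\rm MAP}$ be the closure of the set of all tails $(\hat x_i(n),\hat x_i(n+1),\dots)$. This is a library that contains every MAP sequence. By Theorem \ref{thm:pull}, some table over $\Sigma_{\rm MAP}$ has cost at most
\[
\rho_{\rm pull}(s,\infty)\,V_{\rm MAP}\le\tfrac43V_{\rm MAP}.
\]
If $\bm P$ is ergodic and its stationary distribution has a unique mode, then all MAP sequences equal that mode after a finite time $\kappa_{\rm MAP}$ \cite[Lemma 1]{zanni}. In that case $|\Sigma_{\rm MAP}|\le N\kappa_{\rm MAP}+1$, and the change amounts to one pointer into the MAP table for each state.

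\section{Extension to Multiple Sources}\label{sec:multi}
Consider $L$ independent sources with independent links, success probabilities in $(0,1)$, and unrestricted libraries.

\begin{corollary}\label{cor:multi}
For every centralized pull scheduler and estimator, each source can be run on its own, by a random choice between two tables, with at most twice its penalty and no more than its usage.
\end{corollary}
\begin{proof}
For one source, regard the paths and link states of all other sources as part of the seed. The centralized rule is then a single-source policy, and Theorem \ref{thm:pull} applies with $(\alpha,\beta)=(2,1)$.
\end{proof}

Thus tables solve the problem with a constraint on total discounted usage to within a factor $2$, with no indexability assumption. This is the relaxed constraint behind the index policy of \cite{zanni}. The tables need not respect a limit on the number of attempts in each slot.

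\section{Conclusions}\label{sec:conclusion}
We determined the worst-case cost of separating sampling from retransmission for finite Markov sources, under discounted monotone age penalties. When the monitor is able to ignore an update, this cost is a factor $4/3$ for pull and $e/(e-1)$ for push, and the full tradeoffs between penalty and usage are \eqref{eq:pullregion} and \eqref{eq:pushregion}. When MAP estimation is imposed, the cost is unbounded. The proofs use independent erasures, immediate delivery, and a fresh sample in every attempt. We have not treated links with memory or delay, or push systems with a finite retry limit.

\appendices

\section{Proofs of Lemmas \ref{lem:cycle} and \ref{lem:monotone}}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:cycle}}
The plans form a closed subset of a countable product of finite sets, and hence a compact set. The same holds for the plans allowed in $\mathcal C$. Since $d$ is polynomially bounded, the contribution of the slots after $n$ tends to zero uniformly as $n\to\infty$. Therefore $\mathcal T_i^\lambda(p,U)$ is continuous in $p$, and the pair $(J,S)$ of a stationary policy is continuous in its plans.

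Since $\tau\ge1$, the map $U\mapsto(\min_p\mathcal T_i^\lambda(p,U))_i$ is a $\gamma$-contraction. Let $U^*$ be its fixed point. For any policy, apply $U_i^*\le\mathcal T_i^\lambda(p,U^*)$ at each of the first $n$ cycles. The $n$-th update occurs no earlier than slot $n$, so the cost is at least $U^*_{i_0}-\gamma^n\|U^*\|_\infty$. Hence $W\ge U^*$. Iterating the reverse inequality in the same way proves (b). Applying (b) to the minimizing plans gives $W\le U^*$, which proves (a).

For (c), let $\mathcal K\subset\mathbb R^2$ be the compact set of pairs $(J,S)$ of stationary policies in $\mathcal C$. Let $\mathcal Q=(-\infty,\alpha J^\phi]\times(-\infty,\beta S^\phi]$. If the convex hull of $\mathcal K$ missed $\mathcal Q$, there would be $\nu_1,\nu_2\ge0$ with
\[
\min_{(J,S)\in\mathcal K}(\nu_1J+\nu_2S)>\nu_1\alpha J^\phi+\nu_2\beta S^\phi .
\]
This inequality survives a small increase of $\nu_1$, so we may assume $\nu_1>0$. It then contradicts \eqref{eq:lagrange} for $\mu=\nu_2/\nu_1$. Hence the convex hull meets $\mathcal Q$. A point of the intersection that minimizes $J+S$ lies on the boundary of this planar convex hull, so it is a convex combination of two points of $\mathcal K$.\qed

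\subsection{Proof of Lemma \ref{lem:monotone}}
Fix $X_1,\dots,X_n$. By \eqref{eq:shift}, the pair $p'=((\sigma_{n+j})_{j\ge1},(A_{n+j})_{j\ge1})$ is a plan for a cycle that starts from $X_n$. Compare running $p'$ after an update in slot $n$ with continuing the original plan without that update. The attempts, the estimates, and the next update coincide, and both ages are no larger under $p'$. The continuation of the original plan therefore costs at least $\gamma^n\mathcal T^\lambda_{X_n}(p',W)\ge\gamma^nW_{X_n}$.

It follows that $\E_n[v_{n+1}]\ge b_n$, and \eqref{eq:v} gives $v_n\ge b_n$. For $n=1$ this yields $W_i\ge\gamma(\bm PW)_i$. The last inequality holds for every $i$, so $\E_n[b_{n+1}]\le b_n$.\qed

\section{Proof of Theorem \ref{thm:pull}: Achievability}\label{app:pull}
Assume \eqref{eq:pullregion} and fix $\mu\ge0$. Set $\chi=\alpha/\beta$ and $\lambda=\mu/\chi$. The right-hand side of \eqref{eq:lagrange} is then $\alpha W_{i_0}$. By Lemma \ref{lem:cycle}, it suffices to find, for each $i$, a plan $p_i$ with retry limit $\ell$ such that
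\begin{equation}
\mathcal T_i^\mu(p_i,\alpha W)\le\alpha W_i .
\label{eq:goal}
\end{equation}
We keep the estimate sequence $\sigma$ of the optimal plan and change only the attempts. The quantities in \eqref{eq:cbl} and \eqref{eq:v} are deterministic, and an attempt in slot $t$ now costs $s\chi\Lambda_t$.

Let $f=\eta^\ell$. For a slot $u$, write $\bar u=u+\ell$. Call \emph{waiting from $u$ to $n>u$ safe} if
\[
\sum_{t=u}^{n-1}c_t+\alpha v_n\le\alpha v_u .
\]
Call \emph{a request at $u$ safe} if $K_u\le\alpha v_u$, where
\[
K_u=\sum_{t=u}^{\bar u-1}\eta^{t-u}\big[s(\chi\Lambda_t+\alpha b_t)+\eta c_t\big]+f\alpha v_{\bar u}.
\]
For $\ell=\infty$, the last term is zero and other quantities indexed by $\bar u$ denote limits. All series converge absolutely, because their terms are bounded by $\gamma^t$ times a polynomial in $t$.

We show that \emph{at every slot, either some wait is safe or the request is safe}. This suffices. Start at slot $1$ and concatenate safe steps, continuing from $\bar u$ after a failed request. The result is a plan with retry limit $\ell$. Chaining the inequalities and dropping the nonnegative remainder gives \eqref{eq:goal}, since $v_1=W_i$.

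\subsection{Cost of a Request}
For $n\ge u$, let $q_n$ and $r_n$ be $\eta$ raised to the number of active and idle slots in $[u,n)$, respectively. Thus $q_nr_n=\eta^{n-u}$. Define
\begin{align*}
R_n&=\sum_{t=u}^{n-1}(q_t-q_{t+1})\Lambda_t, & C_n&=\sum_{t=u}^{n-1}q_{t+1}c_t,\\
\Gamma_n&=(\alpha-\chi)R_n+(\alpha-1)C_n, & y_n&=\chi\Lambda_n-\alpha(v_n-b_n).
\end{align*}
Here $R_n$ and $C_n$ are what the optimal plan pays for attempts and penalties in $[u,n)$. Since $\alpha,\beta\ge1$, the sequence $\Gamma_n$ is nondecreasing, with $\Gamma_u=0$. Telescoping gives
\[
K_u-\alpha v_u=\sum_{t=u}^{\bar u-1}q_tr_t\big[s(\chi\Lambda_t+\alpha b_t)+\eta c_t+\eta\alpha v_{t+1}-\alpha v_t\big].
\]
By \eqref{eq:v}, the bracket equals $-s(\alpha-\chi)\Lambda_t-\eta(\alpha-1)c_t$ in an active slot, and $sy_t-\eta(\alpha-1)c_t$ in an idle slot. In both cases the summand is
\[
(r_t-r_{t+1})q_ty_t-r_{t+1}(\Gamma_{t+1}-\Gamma_t).
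\]
Summation by parts yields the following identity, valid for every $u$:
\begin{equation}
K_u-\alpha v_u=\sum_{t=u}^{\bar u-1}(r_t-r_{t+1})(q_ty_t-\Gamma_t)-r_{\bar u}\Gamma_{\bar u}.
\label{eq:identity}
\end{equation}

\subsection{Consequence of an Unsafe Wait}
If $u$ is idle, then $v_u=c_u+v_{u+1}$, and waiting one slot is safe. Suppose therefore that $u$ is active and that no wait from $u$ is safe. We claim that
\begin{equation}
(q_n-f)\,y_n\le\Gamma_n,\qquad u<n<\bar u .
\label{eq:key}
\end{equation}
Fix such an $n$, and write $q=q_n$, $z=1-q$, and $D=v_n-b_n\ge0$. Note that $q=\eta^k$ with $1\le k<\ell$. Unrolling \eqref{eq:v} and using $b_t\ge b_n$ for $t\le n$, we obtain
\[
v_u=R_n+C_n+\sum_{t=u}^{n-1}(q_t-q_{t+1})b_t+qv_n\ge R_n+C_n+v_n-zD .
\]
Also $\sum_{t=u}^{n-1}c_t\le C_n/q$. Since waiting until $n$ is unsafe,
\begin{equation}
\alpha R_n<(1/q-\alpha)C_n+\alpha zD .
\label{eq:unsafe}
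\end{equation}
Let $\theta=\frac{1-f}{\beta z}-1$. The sequence $\Lambda_t$ is nonincreasing, so $\Lambda_n\le R_n/z$. Using $q-f=1-f-z$, this gives
\begin{equation}
(q-f)y_n-\Gamma_n\le\theta\alpha R_n-(\alpha-1)C_n-\alpha(q-f)D .
\label{eq:theta}
\end{equation}
If $\theta\le0$, the right-hand side is nonpositive. If $\theta>0$, then by \eqref{eq:unsafe} it is at most
\[
\big[\theta(1/q-\alpha)-(\alpha-1)\big]C_n+\alpha\big[\theta z-(q-f)\big]D .
\]
The first bracket equals $\big((1-f)(1-\alpha q)-\beta z^2\big)/(\beta zq)$, which is nonpositive by \eqref{eq:pullregion}. The second equals $(1-f)(1/\beta-1)\le0$. This proves \eqref{eq:key}.

\subsection{Safety of the Request}
Only idle slots contribute to the sum in \eqref{eq:identity}, and they satisfy $t>u$. If $\ell=\infty$, then $f=0$ and every term is nonpositive by \eqref{eq:key}. If $\ell<\infty$ and $r_{\bar u}=1$, the sum vanishes. Otherwise $q_t\ge q_{\bar u}=f/r_{\bar u}>f$, and \eqref{eq:key} gives
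\[
q_ty_t-\Gamma_t\le\frac f{q_t-f}\,\Gamma_t\le\frac{r_{\bar u}}{1-r_{\bar u}}\,\Gamma_{\bar u}.
\]
The weights $r_t-r_{t+1}$ sum to $1-r_{\bar u}$, so \eqref{eq:identity} is again nonpositive. The request is therefore safe in all cases.

Taking $\alpha=\beta$ shows that the price is at most the maximum in \eqref{eq:pullprice}. The last inequality there follows from $1-z+z^2/(1-f)\ge1-(1-f)/4$.\qed

\section{Proof of Corollary \ref{cor:short}}\label{app:short}
Let $\ell$ be the least integer with $1-\eta^\ell\ge\varepsilon$, and let $f=\eta^\ell$. If $\ell>1$, then $s<\varepsilon$ and $1-f<2\varepsilon$. Hence $\alpha=\beta=(1-\varepsilon/2)^{-1}$ satisfies \eqref{eq:pullregion}, as it trivially does for $\ell=1$. Also $f^M\le e^{-\varepsilon M}\le\varepsilon/3$.

Take the plans of Appendix \ref{app:pull} with $\mu=\lambda$. Leave a plan unchanged if it has fewer than $M$ requests. Otherwise, let $n$ be the slot after its $M$-th request, and attempt in every slot from $n$ onward. Apply \eqref{eq:identity} at $n$ with an infinite retry limit. Since $y_t\le\Lambda_n$ and $\Gamma_t\ge0$, this continuation costs at most $\alpha v_n+\Lambda_n$. The modified plan $p_i$ thus satisfies
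\[
\mathcal T_i^\lambda(p_i,\alpha W)\le\alpha W_i+f^M\Lambda_n .
\]
Its first $M$ requests cost at least $(1-f^M)\Lambda_n$ in expectation, and $f^M/(1-f^M)\le\varepsilon/2$. Lowering the price to $\lambda'=(1-\varepsilon/2)\lambda$ therefore gives $\mathcal T_i^{\lambda'}(p_i,\alpha W)\le\alpha W_i$ for all $i$. By Lemma \ref{lem:cycle}(b),
\[
J+\lambda S\le(1-\varepsilon/2)^{-2}W_{i_0}\le W_{i_0}/(1-\varepsilon),
\]
as claimed.\qed

\section{Proof of Theorem \ref{thm:push}: Achievability}\label{app:push}
Assume \eqref{eq:pushregion}, and define $\chi$ and $\lambda$ as in Appendix \ref{app:pull}. We again prove \eqref{eq:goal} with the estimate sequence of the optimal plan. We construct a random persistent plan that satisfies \eqref{eq:goal} in expectation. Its randomness is independent of the source and the link, so some realization satisfies \eqref{eq:goal}. We say that the plan \emph{commits} in the slot of its first attempt. The words active and idle still refer to the optimal plan.

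\subsection{Random Commitment Rule}
Let $\pi_j=\min\{1,\beta(1-\eta^j)\}$. Divide the cycle into episodes. At the start of an episode, draw an integer $I\ge1$ with $\Pr(I\le j)=\pi_j$, and commit in the $I$-th active slot of the episode. In each idle slot before committing, toss a coin with success probability $s$. If it succeeds, the episode ends and a new one starts in the next slot. An update ends both the episode and the cycle.

Consider an episode that starts in slot $u$, and condition on the source path. Every idle slot ends the episode with probability $s$, through either the coin or the link. Suppose that $[u,t)$ contains $j$ active slots, and let $r_t$ be $\eta$ raised to its number of idle slots. The episode reaches slot $t$ without having committed with probability $r_t(1-\pi_j)$. It reaches slot $t$ with total probability $r_tx_j$, where
\[
x_0=1,\qquad x_j=(1-\pi_j)+\eta\big(x_{j-1}-(1-\pi_j)\big)=\eta x_{j-1}+s(1-\pi_j).
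\]
Consequently,
\[
\eta^{-j}x_j=1+s\sum_{h=1}^j\max\{0,\ \beta-(\beta-1)\eta^{-h}\}.
\]
The summands are nonincreasing in $h$, so the right-hand side equals $\beta(1+ks)-(\beta-1)\eta^{-k}$ for some $0\le k\le j$. This is at most $\alpha$ by \eqref{eq:pushregion}. With $\omega_j=\beta(1-\eta^j)-1+x_j$, we have
\begin{equation}
\eta^j\le x_j\le\alpha\eta^j,\qquad 1-\pi_j\le\eta^j,\qquad \omega_j\ge x_j-(1-\pi_j)\ge0 .
\label{eq:xbounds}
\end{equation}

\subsection{Cost of an Episode}
Charge the episode for its attempts and penalties. Charge it also $\alpha b_t$ if it ends with an update in slot $t$, and $\alpha v_{t+1}$ if it ends with a coin in slot $t$. We show that the expected charge, given the source up to slot $u$, is at most $\alpha v_u$. With $j$ as above, define
\[
\Phi_t=\alpha\eta^jv_t+\alpha(x_j-\eta^j)b_t+\chi\omega_j\Lambda_t .
\]
All coefficients are nonnegative, and $\Phi_u=\alpha v_u$. It suffices to prove that the expected charge in slot $t$, plus $r_{t+1}\E_t[\Phi_{t+1}]$, is at most $r_t\Phi_t$. We divide by $r_t$, and use $\E_t[b_{t+1}]\le b_t$ and $\Lambda_{t+1}\le\Lambda_t$.

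In an active slot, the expected charge is $(x_j-x_{j+1})(\chi\Lambda_t+\alpha b_t)+x_{j+1}c_t$. We have $x_{j+1}\le\alpha\eta^{j+1}$ and $x_j-x_{j+1}+\omega_{j+1}=\omega_j+\beta s\eta^j$. The charge plus $\E_t[\Phi_{t+1}]$ is therefore at most
\[
\alpha\eta^{j+1}\big(c_t+\E_t[v_{t+1}]\big)+\alpha(x_j-\eta^{j+1})b_t+\chi(\omega_j+\beta s\eta^j)\Lambda_t .
\]
By \eqref{eq:v} and $\chi\beta=\alpha$, this equals $\Phi_t$.

In an idle slot, $v_t=c_t+\E_t[v_{t+1}]$, so a successful coin leads to an expected charge of at most $\alpha v_t$. The charge plus $\eta\E_t[\Phi_{t+1}]$ is at most
\[
s\Big[(x_j-1+\pi_j)\chi\Lambda_t+\alpha x_jb_t+\alpha(1-\pi_j)(v_t-b_t)\Big]+\eta\Big[x_jc_t+\E_t[\Phi_{t+1}]\Big].
\]
The first bracket is at most $\Phi_t$ by \eqref{eq:xbounds} and $v_t\ge b_t$. The second is at most $\Phi_t$ because $x_j\le\alpha\eta^j$. This proves the bound for one episode.

The terminal charge $\alpha v_{t+1}$ pays for the next episode. Induction over episodes and monotone convergence give \eqref{eq:goal} in expectation. Taking $\alpha=\beta$ gives the upper bound in \eqref{eq:pushprice}, where $ks\eta^k\le kse^{-ks}\le1/e$.\qed

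\section{Proofs of Theorems \ref{thm:pull} and \ref{thm:push}: Converses}\label{app:converse}
The conditions for $k=0$ are trivial. Fix $k\ge1$, let $z=1-\eta^k$, and use the unrestricted library. From its initial state, the source draws a uniform label $\zeta\in\{1,2\}$. In slots $t=1,\dots,k$ it is either \emph{alive}, in state $(t,\zeta)$, or in an absorbing state. It is alive in slot $t$ with probability $p_t$, independently of $\zeta$, where $1=p_1\ge\dots\ge p_k>0$. After slot $k$ it is absorbed. The AoII has weight $2/p_k$ in the states $(k,\zeta)$ and weight zero elsewhere.

Without an update, the reference monitor guesses label $2$ in the slots before $k$ and label $1$ in slot $k$. If the source is alive in slot $k$, its AoII is then $1$ for $\zeta=2$ and $0$ for $\zeta=1$. After an update it guesses the delivered label up to slot $k$, and in every case it guesses the absorbing state afterwards.

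The lower bounds below hold for every choice of the first plan, and hence for randomized policies. Terms $o(1)$ refer to $\gamma\to1$ and are uniform over plans.

\subsection{Pull Architecture}
Let $k<\ell$, $p_t\equiv1$, and $\mu=sz/(1-\eta^\ell)$. The reference policy $\phi$ attempts in slots $1,\dots,k$ until its first success. Then $J^\phi\le\eta^k$ and $\mu S^\phi\le z^2/(1-\eta^\ell)$.

A first plan with no request by slot $k$ gives $J\ge\gamma^k$. Any other first plan with retry limit $\ell$ gives $J\ge\gamma^k\eta^k$ and $S\ge\gamma^k\sum_{j<\ell}(\gamma\eta)^j$, so $\mu S\ge z-o(1)$. In both cases $J+\mu S\ge1-o(1)$. Thus \eqref{eq:achieve} implies \eqref{eq:pullregion}, and the price is at least the maximum in \eqref{eq:pullprice}.

For $k=1$ the source has four states, and the reference policy has zero AoII after slot $1$. The same argument then applies to the unweighted AoII, with $J$ and $\mu$ halved.

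\subsection{Push Architecture}
Let $p_t=(1-\eta^{k-t+1})/z$ and $\mu=2sz$. The reference sensor attempts while the source is alive with $\zeta=2$, until its first success. Then $J^\phi\le\eta^k$ and
\[
\mu S^\phi\le sz\sum_{t=1}^kp_t\eta^{t-1}=1-\eta^k-ks\eta^k .
\]
For a persistent first plan, choose a label that it does not guess in slot $k$. Let $m$ be the slot in which it commits along the alive path with that label. If it does not commit by slot $k$, then $J\ge\gamma^k$. Otherwise,
\[
J\ge\gamma^k\eta^{k-m+1},\qquad \mu S\ge\frac{\mu p_m\gamma^k}{2(1-\gamma\eta)}=1-\eta^{k-m+1}-o(1).
\]
Again $J+\mu S\ge1-o(1)$. This gives the necessity of \eqref{eq:pushregion} and the lower bound in \eqref{eq:pushprice}.

\subsection{Push Architecture with Unweighted AoII}
Fix $\delta\in(0,1)$ and a large integer $h$. Set $B=h^3$, $T=h^5$, and $k=1/s=h^6$. Now let $\zeta$ be uniform on $B$ labels and $p_t=\max\{\delta,(1-\eta^{k-t+1})/z\}$, so that $p_k=\delta$. A source alive in slot $k$ draws a second independent uniform label $\zeta'$, visits the states $(t,\zeta,\zeta')$ for $k<t\le k+T$, and is then absorbed. Let $G=\delta T^2/2$ and $\lambda=szG$.

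The reference sensor attempts in slots $1,\dots,k$ while the source is alive, until its first success. Up to slot $k$, the monitor cycles through the $B$ labels and the absorbing state. In the next $T$ slots, it cycles through the values of $\zeta'$ and the absorbing state if it has received $\zeta$. In all other cases it guesses the absorbing state. Its AoII is $O(B)$ up to slot $k+T$ and zero afterwards. The only exception is a source that is alive in slot $k$ with no update, for which the AoII in slot $k+j$ is at most $j+O(B)$. Since $Bk/T^2=1/h$,
\[
(J^\phi+\lambda S^\phi)/G\le1-ks\eta^k+\delta+O\big(1/(\delta h)\big).
\]

For a persistent first plan, let $m=m(\zeta)$ be its commitment slot along the alive path, capped at $k+1$. In slots $k+1,\dots,k+T$, its estimate sequence guesses at most $T$ of the $B^2$ label pairs. If the source is alive with any other pair and no update occurs by slot $k+T$, the total AoII is at least $T^2/2$. Therefore
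\[
(J+\lambda S)/G\ge\E\big[\eta^{k+T-m+1}\big]-T/B^2+\E\big[1-\eta^{k-m+1}\big]-o(1)\ge1-2/h-o(1),
\]
where we used $\eta^T\ge1-sT=1-1/h$. Let $\gamma\to1$, then $h\to\infty$, and then $\delta\to0$. Since $ks\eta^k\to1/e$, the resulting lower bound on the ratio tends to $e/(e-1)$.\qed

\section{Proof of Theorem \ref{thm:map}}\label{app:map}
We build a source whose MAP sequence is good after an update in a marked slot and bad after an update in any other slot $u\ge1$. Fix $s$ and a large even integer $m$. Let
\[
T=\lambda=m^2,\qquad k=\lceil\ln T/\ln(1/\eta)\rceil,\qquad H=(k+1)T .
\]
Divide slots $1,\dots,H$ into \emph{frames} of $m$ consecutive slots. Call the slots $T,2T,\dots,kT$ \emph{marked}.

\subsection{Source and MAP Estimates}
The base source has states $(t,Y_t,\xi_t)$. The fair bit $Y_t$ is drawn afresh at the start of each frame and is constant within it. The $\xi_t$ are independent fair signs. The source starts at $(0,0,+1)$ and is absorbed after slot $H$. Define
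\[
\varphi(u,t)=\begin{cases}t\bmod2,&\text{if $u$ is marked, or if $u=0$ and $t\le kT$},\\0,&\text{otherwise.}\end{cases}
\]
We perturb this source as follows. From a state $(u,Y,\xi)$, and for each slot $t$ whose frame starts after $u$, the chain takes with probability $\epsilon$ a \emph{detour} through new states that rejoins the base states in slot $t$. On rejoining, $Y_t$ is a fresh fair bit. The sign $\xi_t$ equals $\xi$ if $Y_t=\varphi(u,t)$, and is a fresh fair sign otherwise. With the remaining probability, the chain makes its base transition.

Condition on $X_u=(u,Y,\xi)$, and let $t$ lie in a frame that starts after $u$. Paths with no detour contribute equally to the four base states of slot $t$. So do paths with a single detour that rejoins before $t$. The same is true of a single detour that starts after $u$ and rejoins at $t$, because it carries a fair sign. The direct detour from $u$ to $t$ contributes $\epsilon/2$ to $(t,\varphi(u,t),\xi)$ and at most $\epsilon/4$ to each other base state. Paths with several detours have probability $O(\epsilon^2)$, and the new states have probability $O(\epsilon)$. For small $\epsilon$, the unique MAP estimate is therefore
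\begin{equation}
\big(t,\varphi(u,t),\xi\big).
\label{eq:programmed}
\end{equation}

Keep $m$ fixed, and let $\epsilon\to0$ and $\gamma\to1$. The AoII vanishes after slot $H$, and its sum is at most $H^2$. With probability tending to one no detour occurs, and given this event the source is the base source. It thus suffices to bound the undiscounted costs up to slot $H$ for the base source with the estimates \eqref{eq:programmed}.

\subsection{Upper Bound on the Optimal Cost}
Attempt in the marked slots until the first success. The attempts cost at most $\lambda/s$. While the guessed bit alternates, it is correct once in each pair of slots $\{2j-1,2j\}$, and the sign is then correct with probability $1/2$, independently of the past. Any $n$ consecutive slots contain at least $\lfloor(n-1)/2\rfloor$ such pairs, so
\[
\E[\Delta_t]\le\sum_{n\ge1}2^{-\lfloor(n-1)/2\rfloor}=4 .
\]
The guessed bit alternates up to slot $H$ unless all $k$ attempts fail, which has probability at most $1/T$. In that case it alternates up to slot $kT$, and the last $T$ slots cost at most $T(T+4)$ in expectation. The total cost is at most $4H+T+4+\lambda/s=O(m^2\log m)$.

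\subsection{Lower Bound on the Persistent Cost}
Call a frame \emph{stuck} if the latest update slot $u'$ before it has $\varphi(u',t)=0$ throughout the frame. Whether a frame is stuck, and whether the monitor makes any attempt in it, are determined before its bit is drawn. An attempt costs $m^2$. Without an attempt, the guessed bit is wrong throughout a stuck frame with probability $1/2$. Each stuck frame thus has conditional expected cost at least $m^2/4$.

Let $u$ be the first attempt slot of a persistent policy, given its seed. If $u>H-T/2$, the $m/2$ frames in $(kT,H-T/2]$ are stuck. Otherwise, the interval $[u,u+T/2]$ contains at most one marked slot. With probability at least $s\eta$, the link is bad in that slot, if there is one, and good in the first unmarked slot among $u$ and $u+1$. On this event an update occurs by slot $u+1$, and no update occurs in a marked slot up to $u+T/2$. All frames contained in $[u+2,u+T/2]$ are then stuck, and there are at least $m/2-1$ of them.

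Every persistent policy therefore costs at least $s\eta(m/2-1)m^2/4$. The ratio is $\Omega(m/\log m)$, which is unbounded as $m\to\infty$.\qed

\end{document}
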